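# Minimax Online Federated Learning via Multi-Scale Local Computation under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) system often has to track a global loss that changes over time. For convex Lipschitz losses that change $L$ times, by a total amount $\Delta$, during $T$ rounds, Ganguly and Aggarwal obtained dynamic regret $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$. We show that local computation improves this rate polynomially, with no further assumption on the losses and no additional synchronization. If each client makes $K$ first-order evaluations per round, the dimension-free minimax dynamic regret is, up to universal constants,

$$\sqrt{\log(eT)}+L\sqrt{\log(1+\Delta T/L^2)}+\sqrt{T/K}+\min\big\{\sqrt{LT/K},(\Delta T^2/K)^{1/3}\big\}.$$

For $K\ge T$ this is $O(\sqrt{\log T}+\min\{L\sqrt{\log T},\sqrt{\Delta T}\})$. Our algorithm does not know $L$ or $\Delta$. The lower bound holds in high dimension for all randomized protocols with messages of polynomial length.

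## I. Introduction

In federated learning, clients train a common model through a server while keeping their data to themselves. When the data change over time, which is called *concept drift*, a natural performance measure is *dynamic regret*: the cumulative loss in excess of the optimum of each round.

Ganguly and Aggarwal [1] studied this problem for bounded, Lipschitz, convex losses. Their algorithm, Master-FL, has regret $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$ without knowing the drift. Up to logarithms, we know of no better dimension-free guarantee for their problem. It is the rate of a learner who sees one gradient per round. A client, however, holds an entire dataset and can work on it between synchronizations.

We determine how much that work helps. With $K$ local evaluations per round, the minimax regret has order $R_{\rm comm}+R_{\rm comp}$, where

$$
\begin{aligned}
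R_{\rm comm}&=\sqrt{\log(eT)}+L\sqrt{\log(1+\Delta T/L^2)},\\
R_{\rm comp}&=\sqrt{T/K}+\min\big\{\sqrt{LT/K},(\Delta T^2/K)^{1/3}\big\}.
\end{aligned}\tag{1}
$$

The second term of $R_{\rm comm}$ is zero when $L=0$.

The case $K=T$ is a natural point of comparison. The optimistic estimator of Master-FL [1, Appendix E] evaluates the current model on all datasets seen by the running instance. It therefore already uses stored data and up to order $T$ local evaluations in a round.

**Table I.** Dimension-free dynamic regret for bounded, Lipschitz, convex losses.

| Reference | Setting | Drift known | Dynamic regret |
|---|---|---|---|
| [2] | Centralized, noisy gradients | Yes | $\Theta(\Delta^{1/3}T^{2/3})$ for $\Delta\ge1$ |
| [3] | Centralized | No | $\tilde O(\sqrt T+\Delta^{1/3}T^{2/3})$ |
| [1] | Federated | No | $\tilde O(\sqrt T+\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}\})$ |
| [4], run at the server | Federated, $K=1$ | No | $O(\sqrt T+\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}\})$ |
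| **This work** | Federated, any $K$ | No | $\Theta(R_{\rm comm}+R_{\rm comp})$ |
| **This work** | Federated, $K\ge T$ | No | $\Theta(R_{\rm comm})$ |

For example, take $K=T$. With a bounded number of changes, the regret falls from $\sqrt T$ to $\sqrt{\log T}$. With changes in every round and bounded total drift, it falls from $T^{2/3}$ to $\sqrt T$.

Our contributions are as follows.

1. We give an algorithm, Snapshot-FL, that attains (1) for every $K$ (Theorem 1). Only the drift of the global loss matters, so individual clients may change arbitrarily. Each synchronization carries $O(\log K\log\log K)$ vectors per client. A variant with one vector loses only that factor in regret.
2. We show that a stationary stretch of $\ell$ rounds costs $\sqrt{\log\ell}$ when computation is plentiful. This is less than the $\log\ell$ obtained by summing the optimal static error rate.
3. We prove a lower bound that matches in $T$, $L$, $\Delta$ and $K$ simultaneously, including the logarithms (Theorem 2).

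Section II discusses earlier work, and Section III sets up the problem. Section IV describes the algorithm, and Section V states its guarantees and the lower bound. The proofs are in the appendices.

## II. Related Work on Online and Distributed Convex Optimization

In the centralized setting, Besbes, Gur and Zeevi [2] established the rate $\Delta^{1/3}T^{2/3}$ for noisy gradients. Adaptive guarantees appear in [3], [5]. Ader [4] has regret $O(\sqrt{T(1+P)})$ against every comparator sequence of path length $P$, using one gradient per round. Choosing piecewise constant comparators gives its entry in Table I. Thus the case $K=1$ of our upper bound is known.

A learner who sees the whole global loss can play the previous minimizer and incur regret $O(1+\Delta)$. Theorem 2 shows that federated protocols cannot match this in high dimension.

In the federated setting, Master-FL adapts the multi-scale tests of Wei and Luo [6]. Fed-ADE [7] obtains a rate with the same exponents $1/3$ and $2/3$ for adaptation under distribution shift. Dorn et al. [8] study client-specific windows for a population objective under gradient drift. Patel et al. [9] show that collaboration does not improve worst-case static regret with one gradient per loss.

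For a fixed nonsmooth objective, Lan, Lee and Zhou [10] and Scaman et al. [11] reach error $O(1/k)$ in $k$ communication rounds by using local steps. Arjevani and Shamir [12] prove a matching bound under a span restriction. If $\Delta\ge1$ were known, periodic restarts of such a solver would give regret $\tilde O(\sqrt{\Delta T})$. Our task is to adapt to unknown drift and to find the exact joint rate.

We use several existing ideas:

- The base solver combines the Peaceman–Rachford iteration of FedSplit [13] with inexact local steps as in [10], [11]. Its rate is not new.
- Restarts with shrinking radii [14] and dyadic schedules [15] are standard.
- Random tests, blocks and epoch counting come from [6] and [1].
- The lower bounds build on the split chain of [12], the pointer-chasing argument of Nisan and Wigderson [16], and Nemirovski's parallel oracle construction [17].

## III. Problem Formulation

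There are $N$ clients and a server. In round $t$, client $n$ receives a dataset with empirical loss $F_n^{(t)}$. The global loss is $F^{(t)}=\sum_np_n^{(t)}F_n^{(t)}$, where the weights are nonnegative, sum to one and are known to the server. The sequence of losses is fixed in advance.

**Assumption 1.** The model set $\mathcal X\subset\mathbb R^d$ is closed and convex, contains $0$, and lies in the unit ball. Every local loss is convex and $1$-Lipschitz, with values in $[0,1]$ on $\mathcal X$.

This is Assumption 1 of [1] on a bounded domain. The restriction is needed because a bounded convex function on $\mathbb R^d$ is constant. For Lipschitz constant $\mu$ and radius $r$, rescaling multiplies our upper bounds by $\max\{1,\mu r\}$.

**Definition 1 (Protocol).** In round $t$, the server's model $x^{(t)}\in\mathcal X$ is deployed. Each client then makes at most $K$ *calls*. A call returns the value and a subgradient of one of that client's current or past losses at a point of $\mathcal X$. Finally, each client sends one message, and the server broadcasts a reply that specifies $x^{(t+1)}$. The parties may share randomness.

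Our lower bounds also allow *look-ahead*, meaning that $x^{(t)}$ may depend on the messages of round $t$.

**Definition 2 (Regret and drift).** Let $g_t(x)=F^{(t)}(x)-\min_{\mathcal X}F^{(t)}$ and $R_{[1,T]}=\sum_{t=1}^Tg_t(x^{(t)})$. Put $\Delta_t=\max_{\mathcal X}|F^{(t)}-F^{(t-1)}|$ for $t\ge2$, and $\Delta_t=0$ for $t\le1$. Define

$$\Delta=\sum_{t\le T}\Delta_t,\qquad L=\#\{t\le T:\Delta_t>0\},\qquad \Delta_{(\tau,t]}=\sum_{\tau<j\le t}\Delta_j.$$

Then $\Delta\le L<T$, and for $\tau\le t$,

$$|g_t(x)-g_\tau(x)|\le2\Delta_{(\tau,t]}.\tag{2}$$

The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $a_+=\max\{a,0\}$. *Dyadic* numbers are $1,2,4,\dots$. Both rates in (1) are nondecreasing in $T$, $L$ and $\Delta$. For $L\ge1$,

$$\Delta\le\min\{L,\sqrt{\Delta T}\}\lesssim L\sqrt{\log(1+\Delta T/L^2)}\le\min\big\{L\sqrt{\log(1+T/L)},\sqrt{\Delta T}\big\}.\tag{3}$$

## IV. Algorithmic Framework

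A *snapshot* consists of the losses and weights of one round, with each client keeping its own dataset. Every solver below works on a fixed snapshot. By (2), its output then deteriorates only through global drift. We round $K$ down to a dyadic number.

**Algorithm 1: Split$(\Phi,G,z,D,k,k')$**, for $\Phi=\sum_np_n\Phi_n$.

1. Set $\beta=G/D$, $\eta=D/(2G\sqrt{kk'})$ and $v_n=q_n=z$.
2. In each round $r=1,\dots,k$, client $n$ repeats the following step $k'$ times, where $\nabla\Phi_n$ denotes a subgradient:
$$v_n\leftarrow\arg\min_{x\in\mathcal X}\Big\{\langle\nabla\Phi_n(v_n),x\rangle+\tfrac\beta2\|x-q_n\|^2+\tfrac1{2\eta}\|x-v_n\|^2\Big\}.$$
Let $a_n^r$ be the mean of these $k'$ new iterates. The client sends $c_n=2a_n^r-q_n$, receives $\bar c=\sum_np_nc_n$, and sets $q_n\leftarrow2\bar c-c_n$.
3. In round $k$, the client sends $\hat a_n=k^{-1}\sum_ra_n^r$ instead of $c_n$. The output is $y=\sum_np_n\hat a_n$.

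Each local step costs one call and one projection. The next routine first locates the minimizer of a regularized loss, and then minimizes the original loss starting from there.

**Algorithm 2: Refine$(F,s,w)$**, for dyadic $s,w$.

1. Set $z_0=0$ and $\Phi_n=F_n+\|\cdot\|^2/(2s)$.
2. For $0\le j<\log_2w$, compute $z_{j+1}=\mathrm{Split}(\Phi,2,z_j,2^{-j},48s2^j,48s2^j)$.
3. Output $\mathrm{Split}(F,1,z_{\log_2w},1/w,16sw,16sw)$.

Refine uses at most $64sw$ rounds and at most $24sw$ calls per round. The **bank** has one worker for each pair in

$$\mathcal W=\{(s,w)\text{ dyadic}:\ sw^2\le K,\ w^2\le\log_2(2K)\}.$$

Worker $(s,w)$ divides time into periods of $64sw$ rounds. In each period it runs Refine on the snapshot of the period's first round. The output is its *candidate* throughout the next period. Its initial candidate is $0$.

The bank handles errors above order $1/K$. Finer accuracies must share the computation budget, and an **auditor** allocates it among them. Define

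$$\varepsilon_i=\frac{3}{4^iK},\qquad \mathrm{Solve}_i(F)=\mathrm{Split}(F,1,0,1,16^iK,K).$$

**Algorithm 3: Auditor.** An *epoch* consists of consecutive *blocks* of orders $m=0,1,\dots$. A block of order $m$ has scheduled length $4\cdot16^mK$. It has a fixed candidate $y$, with $y=0$ when $m=0$.

1. Level $i\in\{0,\dots,m\}$ works in the rounds whose position in the block is an odd multiple of $2^{m-i}$. It divides the block into windows of length $W_i=2^{m+2}8^iK$, each containing $2\cdot16^iK$ of its working rounds.
2. Level $m$ runs $\mathrm{Solve}_m$ on the block's first snapshot. The output is the candidate of the next block of the epoch.
3. Each level $i<m$ independently samples a uniform round $\tau$ from each of its windows. During its next window in the block, if there is one, it computes $y'=\mathrm{Solve}_i(F^{(\tau)})$ and checks
$$\textbf{Test:}\qquad F^{(\tau)}(y)-F^{(\tau)}(y')>2\varepsilon_{m-1}.$$
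4. If the inequality holds, the epoch ends and a new one begins in the next round.

**Algorithm 4: Snapshot-FL.** Set $x^{(1)}=0$ and run the bank and the auditor together. In round $t$, evaluate $F^{(t)}$ at all current candidates and let $x^{(t+1)}$ be the best one.

As written, Algorithm 4 uses a constant multiple of $K$ calls per round. We meet the budget by a **$\sigma$-fold slowdown**. Divide the rounds into groups of $\sigma$. In each group, simulate one round of the algorithm on the group's first snapshot, and deploy the same model throughout the group.

## V. Main Results

Let $A_t$ be the least value of $g_t$ among the bank's candidates in round $t$. Let $B_t$ be the value of $g_t$ at the auditor's candidate. We bound these separately and then combine the bounds.

### A. Base Algorithm Guarantees

**Lemma 1.** Suppose that each $\Phi_n$ is convex with subgradients of norm at most $G$ on $\mathcal X$, that $z\in\mathcal X$, and that $k'\le k$. For every $u\in\mathcal X$ with $\|u-z\|\le D$, the output of Split satisfies

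$$\Phi(y)-\Phi(u)\le\frac{5GD}{2\sqrt{kk'}}.$$

For a global loss $F$, put $g=F-\min_{\mathcal X}F$ and define its *profile* $\omega_F$ by

$$V_F(s)=\min_{x\in\mathcal X}\big\{sg(x)+\tfrac12\|x\|^2\big\},\qquad \omega_F(s)=\tfrac2s\big(V_F(s)-V_F(s/2)\big).$$

**Lemma 2.** The output $y$ of Refine$(F,s,w)$ satisfies $g(y)\le\omega_F(s)+1/(sw^2)$. Moreover, $\omega_F\ge0$,

$$\sum_{s\text{ dyadic}}s\,\omega_F(s)\le1,\qquad\text{and}\qquad|\omega_F(s)-\omega_{F'}(s)|\le6\max_{\mathcal X}|F-F'|.$$

*Proof.* See Appendix A for both lemmas.

**Interpretation of Lemmas 1 and 2.** The profile can have order $1/s$ at any one scale, but not at all scales together. It depends only on the global loss, so the same profile governs workers whose snapshots divide that loss differently among the clients.

### B. Multi-Scale Algorithm Analysis

The accuracy available after $\ell$ stationary rounds is

$$\psi_F(\ell)=\min\Big(\{1\}\cup\big\{\omega_F(s)+\tfrac1{sw^2}:(s,w)\in\mathcal W,\ 128sw\le\ell\big\}\Big).$$

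**Lemma 3.** For all real $1\le h\le\ell$,

$$\sum_{j\in\mathbb N:\ h\le j\le\ell}\big(\psi_F(j)-2/K\big)_+\lesssim\sqrt{\log(1+\ell/h)}.$$

**Lemma 4.** For every loss sequence, $\sum_{t\le T}(A_t-5/K)_+\lesssim R_{\rm comm}$.

*Proof.* See Appendix B for both lemmas.

**Interpretation of Lemmas 3 and 4.** Over $J$ dyadic time scales, the workers with parameter $w$ pay $O(w+J/w)$, which is $O(\sqrt J)$ for the best $w$. Workers with long periods keep useful candidates after a small change. For this reason, only time scales between $L/\Delta$ and $T/L$ enter the logarithm.

### C. Block and Epoch Regret Analysis

**Lemma 5.** Let $Y$ be the sum of $\min\{B_t,5/K\}$ over the rounds played in a block of order $m$. Conditionally on the history before that block,

$$\mathbb E\exp\big(Y/(288\cdot4^m)\big)\le e^3.$$

**Lemma 6.** For $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\sum_{t\le T}\min\{B_t,5/K\}\lesssim R_{\rm comp}+\sqrt{T/K}\log(1/\delta).$$

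*Proof.* See Appendix C for both lemmas.

### D. Dynamic Regret Analysis of Snapshot-FL

Let $\lambda_K=\log(2K)\log\log(4K)$.

**Theorem 1 (Upper bound).** Under Assumption 1, for any $K\ge1$, a constant slowdown of Snapshot-FL makes at most $K$ calls and exchanges $O(\lambda_K)$ vectors and scalars per client per round. It needs no knowledge of $L$, $\Delta$ or $T$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R_{[1,T]}\lesssim R_{\rm comm}+R_{\rm comp}+\sqrt{T/K}\log(1/\delta).$$

In particular, $\mathbb ER_{[1,T]}\lesssim R_{\rm comm}+R_{\rm comp}$. If $K\ge T$, then $R_{[1,T]}\lesssim R_{\rm comm}$ holds surely.

A further slowdown exchanges only one vector and $O(1)$ scalars in each direction per client per round. It satisfies the same bounds multiplied by $\lambda_K$.

*Proof.* See Appendix D, which also shows that $O(d\log(2dT))$ bits per vector suffice.

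**Theorem 2 (Lower bound).** There is a universal constant $C$ such that the following holds. Let $N\ge2$, let $0\le\Delta\le L<T$ with $L$ an integer, and let $\mathcal X$ be the unit ball. Call a sequence *admissible* if it satisfies Assumption 1 and has at most $L$ changes and drift at most $\Delta$. Consider any randomized protocol, possibly with look-ahead.

(a) Suppose that client messages have at most $b\ge1$ bits and $d\ge CT^5\log(TNb)$. Then some admissible sequence gives $\mathbb ER_{[1,T]}\gtrsim R_{\rm comm}$. This holds even if clients know their current and past losses completely and have unlimited computation.

(b) Suppose that clients access their losses only through $K$ calls per round, that calls return least-norm subgradients, and that $d\ge CN(TK)^6$. Then some admissible sequence gives $\mathbb ER_{[1,T]}\gtrsim R_{\rm comp}$, whatever the message lengths.

*Proof.* See Appendices E and F.

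**Interpretation of Theorems 1 and 2.** Take any message budget that accommodates Theorem 1 and is polynomial in $d$. For all large $d$, the minimax expected regret is then $\Theta(R_{\rm comm}+R_{\rm comp})$. By (3), its order never exceeds the bound of [1] in Table I. Local computation divides the $\sqrt{LT}$ term by $\sqrt K$ and the $\Delta^{1/3}T^{2/3}$ term by $K^{1/3}$, until the regret reaches $R_{\rm comm}$.

## VI. Conclusions

We have determined the dimension-free minimax dynamic regret of convex federated learning for every horizon, number of changes, total drift and local computation budget. Two questions remain open here. We do not know whether the factor $\lambda_K$ can be removed when each message is a single vector. Our lower bounds also require high dimension, so they do not settle the dependence on $d$ when $d$ is small.

## References

[1] B. Ganguly and V. Aggarwal, "Online federated learning via non-stationary detection and adaptation amidst concept drift," arXiv:2211.12578.

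[2] O. Besbes, Y. Gur and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[3] L. Zhang, T. Yang, R. Jin and Z.-H. Zhou, "Dynamic regret of strongly adaptive methods," *ICML*, 2018.

[4] L. Zhang, S. Lu and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[5] A. Jadbabaie, A. Rakhlin, S. Shahrampour and K. Sridharan, "Online optimization: Competing with dynamic comparators," *AISTATS*, 2015.

[6] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[7] H. Park, M. Joe, M. Kim, K. Im and M. Kwon, "Fed-ADE: Adaptive learning rate for federated post-adaptation under distribution shift," arXiv:2603.01040.

[8] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543.

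[9] K. K. Patel, L. Wang, A. Saha and N. Srebro, "Federated online and bandit convex optimization," *ICML*, 2023.

[10] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Mathematical Programming*, 2020.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[13] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

[14] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *JMLR*, 2014.

[15] A. Daniely, A. Gonen and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

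[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 1993.

[17] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, 1994.

## Appendix A. Base Algorithm Analysis: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Consider a local step from $v$ to $v^+$ with subgradient $\xi$ and center $q$. The function minimized in the step is $(\beta+1/\eta)$-strongly convex, so

$$
\begin{aligned}
\langle\xi,v^+-u\rangle\le{}&\tfrac\beta2\big(\|q-u\|^2-\|v^+-q\|^2-\|v^+-u\|^2\big)\\
&+\tfrac1{2\eta}\big(\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2\big).
\end{aligned}
$$

Convexity and the subgradient bound give $\Phi_n(v^+)-\Phi_n(u)\le\langle\xi,v^+-u\rangle+2G\|v^+-v\|$. Using the parallelogram identity and $2Ga-a^2/(2\eta)\le2\eta G^2$, we obtain

$$\Phi_n(v^+)-\Phi_n(u)\le\tfrac\beta4\big(\|q-u\|^2-\|2v^+-q-u\|^2\big)+\frac{\|v-u\|^2-\|v^+-u\|^2}{2\eta}+2\eta G^2.$$

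Average this over the steps of round $r$. By Jensen's inequality, we may replace $\Phi_n(v^+)$ by $\Phi_n(a_n^r)$ and $2v^+-q$ by $c_n$.

For families indexed by the clients, write $\|q\|_p^2=\sum_np_n\|q_n\|^2$, and identify $u$ with a constant family. Let $q^r$ be the centers after round $r$, where $q^k$ is defined by the same update as the others. The reflection $c\mapsto2\bar c-c$ preserves $\|\cdot\|_p$ and fixes $u$. Thus $\|c-u\|_p=\|q^r-u\|_p$, and both differences telescope. With $\rho=\|q^k-u\|_p$, a second use of Jensen's inequality gives

$$\sum_np_n\Phi_n(\hat a_n)-\Phi(u)\le\frac{\beta(D^2-\rho^2)}{4k}+\frac{D^2}{2\eta kk'}+2\eta G^2.\tag{4}$$

Let $P$ be the orthogonal projection that subtracts the weighted mean from a family. Then $Pq^0=0$ and $Pq^r=Pq^{r-1}-2Pa^r$. Hence $\|P\hat a\|_p=\|Pq^k\|_p/(2k)\le\rho/(2k)$, and so

$$\Phi(y)\le\sum_np_n\Phi_n(\hat a_n)+G\rho/(2k).$$

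Combine this with (4) and $G\rho/2-\beta\rho^2/4\le G^2/(4\beta)$. The chosen $\beta$ and $\eta$ yield

$$\Phi(y)-\Phi(u)\le\frac{GD}{2k}+\frac{2GD}{\sqrt{kk'}}\le\frac{5GD}{2\sqrt{kk'}}.\qquad∎$$

From now on we use Lemma 1 with $3$ in place of $5/2$, which leaves room for rounding. In particular, $\mathrm{Solve}_i$ has error at most $\varepsilon_i$.

### Proof of Lemma 2

Let $u_s$ attain $V_F(s)$. It minimizes the $(1/s)$-strongly convex function $\Phi=F+\|\cdot\|^2/(2s)$ on $\mathcal X$. Since $s\ge1$, each $\Phi_n$ has subgradients of norm at most $2$ there.

We have $\|z_0-u_s\|\le1$. If $\|z_j-u_s\|\le2^{-j}$, then Lemma 1 gives

$$\|z_{j+1}-u_s\|^2\le2s\big(\Phi(z_{j+1})-\Phi(u_s)\big)\le2s\,\frac{6\cdot2^{-j}}{48s2^j}=4^{-j-1}.$$

The last run of Split therefore starts within $1/w$ of $u_s$, and $g(y)\le g(u_s)+1/(sw^2)$. Substituting $u_s$ into the definition of $V_F(s/2)$ gives $V_F(s/2)\le V_F(s)-\frac s2g(u_s)$. Hence $g(u_s)\le\omega_F(s)$.

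The function $V_F$ is nondecreasing with values in $[0,\frac12]$. So $\omega_F\ge0$, and the dyadic sum telescopes to at most $1$.

Finally, if $\max_{\mathcal X}|F-F'|=\epsilon$, then $|V_F(s)-V_{F'}(s)|\le2s\epsilon$ for all $s>0$. This gives $|\omega_F(s)-\omega_{F'}(s)|\le6\epsilon$. ∎

## Appendix B. Multi-Scale Analysis: Proofs of Lemmas 3 and 4

### Proof of Lemma 3

Since $\omega_F(s)\le1/s$, worker $(s,1)$ gives $\psi_F(j)\le2/s$ for $j\ge128s$. Thus the terms with $j\ge128K$ vanish. The terms with $j<128$ contribute at most $128$.

The other indices lie in ranges $[128k,256k)$ with $k<K$ dyadic. Let $J$ be the number of these ranges that meet $[h,\ell]$. We may assume $J\ge1$, and we have

$$J\le\min\{\log_2K,\ 2+\log_2(\ell/h)\}.$$

Let $w$ be the largest dyadic number with $w^2\le J$. If $w\le k\le K/w$, then $(s,w)\in\mathcal W$ for $s=k/w$. The range of $k$ then contributes at most

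$$128k\big(\omega_F(s)+1/(sw^2)\big)=128\big(w\,s\,\omega_F(s)+1/w\big).$$

Different ranges use different values of $s$. By Lemma 2, these contributions total at most $128(w+J/w)\le384\sqrt J$.

At most $2\log_2w$ ranges remain, and worker $(k,1)$ bounds the contribution of each by $256$. The whole sum is therefore $O(\sqrt J)$, which proves the claim. ∎

### Proof of Lemma 4

For $t>64sw$, the candidate of worker $(s,w)$ comes from the snapshot of a round $\tau>t-128sw$. Lemma 2 and (2) give three bounds:

$$A_t\le\psi_{F^{(t)}}(j)\quad\text{if }F^{(t-j+1)}=\dots=F^{(t)}\text{ on }\mathcal X,\tag{5}$$

$$A_t\le\psi_{F^{(1)}}(t)+6\Delta_{(1,t]},\tag{6}$$

$$A_t\le2/s+2\Delta_{(t-128s,t]}\quad\text{for dyadic }s\le K\text{ and }t>64s.\tag{7}$$

In (6), changing the profile from $F^{(\tau)}$ to $F^{(1)}$ costs $6\Delta_{(1,\tau]}$, and changing the gap from $g_\tau$ to $g_t$ costs $2\Delta_{(\tau,t]}$.

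*An arbitrary set of rounds.* Put $X_t=A_t-\psi_{F^{(1)}}(t)\le1$. Suppose that $X_t>3/s$ for a dyadic $s\le K$. Then $\Delta_{(t-128s,t]}>1/(2s)$, by (7) if $t>64s$ and by (6) otherwise. Since $\sum_t\Delta_{(t-128s,t]}\le128s\Delta$, at most $256s^2\Delta$ rounds have $X_t>3/s$.

If $X_t>3/K$, the least dyadic $s$ with $X_t>3/s$ satisfies $s\le K$ and $X_t\le6/s$. Hence, for any set $S$ of rounds,

$$\sum_{t\in S}(X_t-3/K)_+\le\sum_{s\text{ dyadic}}\frac6s\min\{|S|,256s^2\Delta\}\lesssim\sqrt{\Delta|S|}.$$

The last step sums the geometric series on either side of the point where the two terms in the minimum are equal. Adding the bound of Lemma 3 for $F^{(1)}$ on $[1,T]$ gives

$$\sum_{t\in S}(A_t-5/K)_+\lesssim\sqrt{\log(eT)}+\sqrt{\Delta|S|}.\tag{8}$$

*Stationary stretches.* If $L=0$, then (8) finishes the proof. Otherwise, set $h=L/\Delta\ge1$ and divide time into the $L+1$ maximal stretches on which the global loss is constant. The first stretch contributes $O(\sqrt{\log(eT)})$, by (5) and Lemma 3.

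Let $\ell_1,\dots,\ell_L$ be the lengths of the other stretches. Let $S$ contain their rounds whose position within the stretch is less than $h$. Then $|S|\le\min\{T,L^2/\Delta\}$, so $S$ contributes $O(R_{\rm comm})$ by (8) and (3).

By (5) and Lemma 3, the remaining rounds contribute at most a constant times

$$\sum_{i=1}^L\sqrt{\log(1+\ell_i/h)}\le L\sqrt{\log\big(1+T/(Lh)\big)}=L\sqrt{\log(1+\Delta T/L^2)},$$

where the inequality follows from concavity. ∎

## Appendix C. Block and Epoch Analysis: Proofs of Lemmas 5 and 6

### Proof of Lemma 5

If $m=0$, then $Y\le20$ and the claim holds. Let $m\ge1$. Conditioning on the past fixes the candidate $y$.

For $i<m$, call a scheduled round $t\le T$ of the block *$i$-bad* if $g_t(y)>3\varepsilon_i$. These sets of rounds are fixed under the conditioning. If level $i$ samples an $i$-bad round $\tau$, then

$$F^{(\tau)}(y)-F^{(\tau)}(y')>2\varepsilon_i\ge2\varepsilon_{m-1}.$$

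The block therefore ends no later than the end of that level's next window.

Let $Z_i$ count the $i$-bad rounds actually played in the block. We claim that

$$\Pr\big(Z_i>(2+x)W_i\big)\le e^{-x}\qquad(x\ge0).\tag{9}$$

Let $j$ be the first index such that windows $1,\dots,j$ contain more than $(2+x)W_i$ bad rounds. If there is no such index, the probability is zero. Otherwise, the event requires the block to reach window $j$, so the samples from windows $1,\dots,j-2$ must all miss the bad rounds. The fractions $f_r$ of bad rounds in those windows sum to more than $x$. By independence, all these samples miss with probability $\prod_r(1-f_r)\le e^{-x}$. This proves (9), which implies $\mathbb Ee^{Z_i/(2W_i)}\le2e$.

If a round is bad for no level, then $B_t\le3\varepsilon_{m-1}$. Otherwise, let $i$ be the least level for which it is bad. Then $\min\{B_t,5/K\}\le12\varepsilon_i$, because $B_t\le3\varepsilon_{i-1}$ when $i\ge1$, and $5/K\le12\varepsilon_0$. Consequently,

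$$Y\le3\varepsilon_{m-1}W_m+\sum_{i<m}12\varepsilon_iZ_i=144\cdot4^m\Big(1+\sum_{i<m}2^{i-m}\frac{Z_i}{W_i}\Big).$$

The weights $2^{i-m}$ sum to less than one. Convexity of the exponential now gives $\mathbb Ee^{Y/(288\cdot4^m)}\le e^{1/2}\cdot2e<e^3$. ∎

### Proof of Lemma 6

If $K\ge T$, the sum is at most $5T/K\le5\sqrt{T/K}$. Assume $K<T$.

An epoch of length $\ell$ that reaches order $m\ge1$ contains a complete block of order $m-1$. Hence

$$4^m\le2\sqrt{\ell/K}.\tag{10}$$

In particular, every block has $4^m\le2\sqrt{T/K}$. Set $\lambda=1/(576\sqrt{T/K})$. By Lemma 5 and Jensen's inequality, the conditional expectation of $\exp(\lambda(Y-864\cdot4^m))$ is at most $1$ for each block. The product of these variables over successive blocks is a supermartingale with at most $T$ factors. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{\rm blocks}Y\le864\sum_{\rm blocks}4^m+576\sqrt{T/K}\log(1/\delta).\tag{11}$$

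Let $\ell_1,\dots,\ell_E$ be the lengths of the epochs ended by a test. There is at most one other epoch. Summing geometric series and using (10),

$$\sum_{\rm blocks}4^m\lesssim\sqrt{T/K}+\sum_{j=1}^E\sqrt{\ell_j/K}.$$

Suppose that epoch $j$ ends in a block of order $m$ through a test on round $\tau$. Then $g_\tau(y)>2\varepsilon_{m-1}$. At the first round $\tau'$ of the preceding block, we had $g_{\tau'}(y)\le\varepsilon_{m-1}$. By (2) and (10),

$$D_j:=\Delta_{(\tau',\tau]}>\varepsilon_{m-1}/2\ge3/\sqrt{K\ell_j}.$$

These intervals lie in different epochs, so $E\le L$ and $\sum_jD_j\le\Delta$. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{\ell_j/K}\le\sqrt{LT/K}$. Hölder's inequality gives

$$\sum_j\sqrt{\ell_j/K}\le\sum_j(D_j\ell_j^2/K)^{1/3}\le(\Delta T^2/K)^{1/3}.$$

Substituting into (11) proves the lemma. ∎

## Appendix D. Dynamic Regret of Snapshot-FL: Proof of Theorem 1

*Regret before slowdown.* The selection rule and (2) give $g_{t+1}(x^{(t+1)})\le\min\{A_t,B_t\}+2\Delta_{t+1}$. Also, $\min\{A,B\}\le(A-c)_++\min\{B,c\}$ for any $c\ge0$. Therefore

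$$R_{[1,T]}\le1+2\Delta+\sum_t(A_t-5/K)_++\sum_t\min\{B_t,5/K\}.$$

Lemmas 4 and 6, together with (3), give the high-probability bound. Integrating its tail gives the bound in expectation. If $K\ge T$ before dyadic rounding, the last sum is at most $10$ surely.

*Resources.* We have $\sum_{\mathcal W}sw\le\sum_w2K/w\le4K$. In one round, the bank therefore uses at most $96K$ calls per client. The auditor uses at most $2K$, and selection uses at most $|\mathcal W|+1\le5K$. All calls of a round precede its exchanges, so a slowdown with $\sigma=103$ meets the budget.

There are at most $|\mathcal W|+1=O(\lambda_K)$ exchanges per round. Each involves one vector and $O(1)$ scalars, including the value of the corresponding candidate. With $\sigma=104+|\mathcal W|$, each exchange can have a round of its own.

The simulated sequence has no larger horizon, number of changes or drift than the original. If its regret is $R'$, then (2) bounds the true regret by $\sigma R'+2\sigma\Delta$. Monotonicity of the rates and (3) prove both versions of the theorem. ∎

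*Finite precision.* Round each transmitted vector and scalar with error at most $\zeta\le1$, and project the outputs of Split onto $\mathcal X$. In Split, rounding shifts all the new centers by one common vector of norm at most $4\zeta$. The identity for $Pq^r$ is unaffected, and

$$\|q^r-u\|_p\le\|c-u\|_p+4\zeta\le\|q^{r-1}-u\|_p+4+4\zeta.$$

These norms are thus $O(k)$, and the bound of Lemma 1 increases by $O(Gk\zeta/D)$.

Every run that finishes within the horizon has $k\le T$ and $1\le1/D\le T$. For $\zeta=c_0T^{-4}$ with a small constant $c_0$, the factor $5/2$ therefore becomes at most $11/4$. The remaining slack up to $3$ absorbs the rounding in the tests, since every completed level has $\varepsilon_i\ge1/T$. Selection errors add $O(T\zeta)$ to the regret. All transmitted entries are polynomially bounded in $T$, so $O(d\log(2dT))$ bits per vector suffice.

## Appendix E. Communication Lower Bound: Proof of Theorem 2(a)

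In this appendix and the next, we construct a random admissible sequence with equal client weights. By averaging, it suffices to treat deterministic protocols. Each loss is the empirical loss of a single data point that encodes its parameters.

The sequence has $\nu$ *phases* of length $\ell=\lfloor T/\nu\rfloor\ge T/(2\nu)$. The losses are constant within each phase, and any leftover rounds repeat the last losses.

We show that for every real $h\in[1,\ell]$ there is such a sequence with drift at most $(\nu-1)/h$ and

$$\mathbb ER_{[1,T]}\gtrsim\nu\sqrt{\log(1+\ell/h)}.\tag{12}$$

### Construction

For $1\le j\le\ell+2$, define

$$\Lambda=\sum_{i=1}^{\ell+2}\frac1{h+i},\qquad\alpha_j=\big((h+j)\Lambda\big)^{-1/2}.$$

Then $\sum_j\alpha_j^2=1$, $\frac12\le\Lambda\le\frac32T$, $h+j\le4T$ and $\alpha_j\ge1/(3T)$.

Set $\kappa=10^{-3}T^{-2}$ and $M=(C_0TNb)^6$, where $C_0$ is a large integer constant. In dimension $q=\lceil4\kappa^{-2}\log M\rceil$, there are unit vectors $v_1,\dots,v_M$ whose pairwise inner products are at most $\kappa$ in absolute value. This follows from Hoeffding's inequality and a union bound for normalized random sign vectors.

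Write $x=(x_1,\dots,x_{\ell+2})$ with blocks in $\mathbb R^q$, and ignore any further coordinates. This uses $O(T^5\log(TNb))$ dimensions.

Draw independent uniform functions $\pi_1,\dots,\pi_{\ell+1}:[M]\to[M]$ once for the whole horizon. In each phase, draw a fresh uniform starting index $a_1$ and put $a_{j+1}=\pi_j(a_j)$. Define

$$e_1(x)=\frac{\|x_1-\alpha_1v_{a_1}\|}{\sqrt{h+1}},\qquad e_{j+1}(x)=\max_{a\in[M]}\Big(\frac{\alpha_{j+1}}{\alpha_j}\langle v_a,x_j\rangle-\langle v_{\pi_j(a)},x_{j+1}\rangle\Big)_+.$$

Divide the clients into two groups, each of total weight at least $1/3$. Clients in the first group have loss $\frac13\|(e_j)_{j\text{ odd}}\|$. Clients in the second have loss $\frac13\|(e_j)_{j\text{ even}}\|$.

Each $e_j$ is nonnegative, convex and $\sqrt2$-Lipschitz, and those of equal parity use disjoint blocks. The local losses are therefore convex and $(\sqrt2/3)$-Lipschitz. They are at most $1/3$ at the origin, so Assumption 1 holds.

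Only $e_1$ changes between phases. Each change contributes drift at most $2/(3(h+1)\sqrt\Lambda)\le1/h$.

### Small loss requires correlation with later pointers

The unit vector $u=(\alpha_jv_{a_j})_j$ has $e_1(u)=0$ and $e_{j+1}(u)\le2\kappa\alpha_{j+1}$. So the global loss satisfies $\min_{\mathcal X}F\le\kappa$.

For any $x$, put $y_j=\langle v_{a_j},x_j\rangle/\alpha_j$. Then

$$1-y_1\le(h+1)\sqrt\Lambda\,e_1(x),\qquad y_j-y_{j+1}\le e_{j+1}(x)/\alpha_{j+1}.$$

Sum these inequalities up to $y_k$ and apply the Cauchy–Schwarz inequality, using $(h+1)^2+\sum_{j=2}^k(h+j)\le(h+k)^2$. Since $F\ge\frac19\|(e_j)_j\|$, we obtain

$$F(x)\ge\frac{1-y_k}{9(h+k)\sqrt\Lambda}\qquad(1\le k\le\ell+2).\tag{13}$$

### Later pointers remain almost uniform

This step follows the argument of [16]. Fix a phase. For $0\le r\le\ell$, let $\mathcal H_r$ contain:

- the starting indices of this and all earlier phases;
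- all client messages through round $r$ of this phase;
- the pointers $a_1,\dots,a_{r+1}$ of this phase.

The server's replies are functions of these items. The entropy of $\mathcal H_r$ is at most $I_0=TN(b+1)+2T\log M$. Put $\gamma=\sqrt{I_0/(2M)}$.

Let $\theta_r$ be the expected total variation distance between the law of $a_{r+2}$ given $\mathcal H_r$ and the uniform law. We claim that

$$\theta_r\le(r+1)\gamma.\tag{14}$$

The two groups hold the odd-indexed and the even-indexed tables $\pi_j$, and these two collections are independent. They remain independent given $\mathcal H_r$. Indeed, each revealed item is either fresh independent randomness or a function of earlier items and one collection.

For $r\ge1$, let $U$ be the collection containing $\pi_{r+1}$ and let $U'$ be the other. Let $\mathcal V$ consist of $\mathcal H_{r-1}$ and the round-$r$ messages of the group holding $U$. To obtain $\mathcal H_r$ from $\mathcal V$, we add the other group's messages and $a_{r+1}=\pi_r(a_r)$. Both additions are functions of $(\mathcal H_{r-1},U')$. Conditional independence therefore gives

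$$\mathrm{Law}(U\mid\mathcal H_r)=\mathrm{Law}(U\mid\mathcal V),\qquad\mathrm{Law}(a_{r+1}\mid\mathcal V)=\mathrm{Law}(a_{r+1}\mid\mathcal H_{r-1}).$$

Let $d_{\mathcal V}(a)\in[0,1]$ be the total variation distance of $\mathrm{Law}(\pi_{r+1}(a)\mid\mathcal V)$ from uniform. The two identities imply

$$\theta_r=\mathbb E\,d_{\mathcal V}(a_{r+1})\le\theta_{r-1}+\frac1M\sum_a\mathbb E\,d_{\mathcal V}(a).$$

The entries of $\pi_{r+1}$ are independent, so their mutual informations with $\mathcal V$ satisfy

$$\sum_aI(\pi_{r+1}(a);\mathcal V)\le I(\pi_{r+1};\mathcal V)\le I_0.$$

Pinsker's and Jensen's inequalities now give $\theta_r\le\theta_{r-1}+\gamma$.

For $r=0$, let $\mathcal V$ be the messages and starting indices before the phase. The index $a_1$ is uniform and independent of $\mathcal V$ and the tables, so the same calculation gives $\theta_0\le\gamma$. This proves (14).

### Regret in one phase

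The model $x$ of round $r$ is a function of $\mathcal H_r$, even with look-ahead. The mean of $v_1,\dots,v_M$ has norm at most $\sqrt{\kappa+1/M}$. With $k=r+2$ and $C_0$ large enough, (14) gives

$$\mathbb E\langle v_{a_k},x_k\rangle\le\sqrt{\kappa+1/M}+2(T+1)\gamma\le\frac1{6T}\le\frac{\alpha_k}2.$$

By (13), the expected regret of this round is at least

$$\frac1{18(h+r+2)\sqrt\Lambda}-\kappa\ge\frac1{20(h+r+2)\sqrt\Lambda}.$$

Since $h\ge1$, we have $\frac1{h+1}+\frac1{h+2}\le\frac4{h+3}$, and hence $\sum_{r=1}^\ell\frac1{h+r+2}\ge\Lambda/5$. The phase thus has expected regret at least $\sqrt\Lambda/100$. Finally,

$$\Lambda\ge\log\Big(1+\frac{\ell+2}{h+1}\Big)\ge\tfrac12\log(1+\ell/h),$$

which proves (12).

### Choice of parameters

Taking $\nu=h=1$ in (12) gives the first term of $R_{\rm comm}$. If $\Delta T<2$, the second term is at most $\sqrt2$ and we are done. Otherwise, take

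$$\nu=\min\big\{L,\lfloor\sqrt{\Delta T/2}\rfloor\big\},\qquad h=\max\{1,\nu/\Delta\}.$$

Then $\ell\ge T/(2\nu)\ge\nu/\Delta$, so $h\le\ell$, and the sequence is admissible.

If $\nu=L$, then $\ell/h\ge\Delta T/(2L^2)$, and (12) gives the second term of $R_{\rm comm}$. If $\nu<L$, then (12) is $\gtrsim\nu\gtrsim\sqrt{\Delta T}$, which dominates that term by (3). The larger of the two terms is at least $R_{\rm comm}/2$. ∎

## Appendix F. Computation Lower Bound: Proof of Theorem 2(b)

Use $\nu$ phases of length $\ell$ as in Appendix E, and set

$$Q=\ell K+1,\qquad\alpha=Q^{-1/2},\qquad\theta=\alpha/(4Q),\qquad M=256NQ^5.$$

Index $QM=O(N(TK)^6)$ coordinates by $(j,a)\in[Q]\times[M]$. In each phase, draw fresh independent uniform indices $a_1,\dots,a_Q\in[M]$. Every client has loss $f/2$, where

$$\phi(x)=\max_{j,a}(-x_{j,a})_+,\qquad f(x)=\max\Big\{\phi(x),\ \max_{j\le Q}(\alpha-j\theta-x_{j,a_j})\Big\}.$$

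We have $\phi\le f\le\phi+\alpha$. Hence Assumption 1 holds, and each change contributes drift at most $\alpha/2$. The unit vector with entries $\alpha$ at the coordinates $(j,a_j)$ has $f=0$.

Fix a phase and condition on the earlier ones. Arrange the calls of this phase in $\ell K=Q-1$ successive stages, with at most one call per client in each stage. Let $f_j$ be $f$ with its inner maximum restricted to the first $j$ terms.

Consider an auxiliary run in which stage-$j$ calls to the current phase's loss are answered using $f_j/2$. Extend the protocol arbitrarily to any answers on which it is undefined. In this run, the stage-$j$ query points are independent of $a_j,\dots,a_Q$, and all models of the phase are independent of $a_Q$.

A point of the unit ball has at most $4/\theta^2=64Q^3$ coordinates of magnitude at least $\theta/2$. By a union bound, with probability at least $1-64Q^3(NQ^2+\ell)/M\ge\frac12$, both of the following hold:

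- every stage-$j$ query has $|x_{i,a_i}|<\theta/2$ for all $i\ge j$;
- every model of the phase has $|x_{Q,a_Q}|<\theta/2$.

On this event, term $j$ strictly exceeds all later terms at each stage-$j$ query. Thus $f=f_j$ in a neighborhood of that query, and their values and least-norm subgradients agree. By induction over the stages, the real and auxiliary runs coincide. Every model then satisfies

$$f(x)\ge\alpha-Q\theta-\theta/2\ge\alpha/2.$$

Each phase has expected regret at least $\ell\alpha/8\gtrsim\sqrt{\ell/K}$, so the total is $\gtrsim\sqrt{\nu T/K}$. Choose

$$\nu=\max\Big\{1,\ \big\lfloor\min\{L,(\Delta^2TK)^{1/3}\}\big\rfloor\Big\}.$$

There are at most $\nu-1\le L$ changes. The drift is zero if $\nu=1$, and otherwise it is at most $\frac\nu2\sqrt{2\nu/(TK)}\le\Delta$. The sequence is therefore admissible, and $\sqrt{\nu T/K}\gtrsim R_{\rm comp}$. ∎
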